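# Norms in Which Rational Approximation Obeys the Kolmogoroff Criterion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the norms on $C[0,1]$ in which best rational approximations are characterized by the Kolmogoroff criterion. We consider norms whose convergence lies between uniform convergence and pointwise convergence on $(0,1)$, and call them *admissible*. Every norm equivalent to the uniform norm is admissible.

Warth [1], following Brosowski and Wegmann [2], develops the local Kolmogoroff condition in an arbitrary normed space. He shows that it characterizes best approximations under a hypothesis he calls property S. For linear families he applies this to both the uniform and the $L_p$-norms, but for rational families only to the uniform norm. We ask whether this restriction is forced.

The positive result for uniform norms is classical [3, 4]. In the other direction, a sun in a smooth space is convex, which rules out the smooth norms; see [5, 6] for rational functions in $L_p$. Solarity of rational families in $C(Q)$ and $L_p$ is studied further in [7], and [8] surveys the general theory. That work starts from a given space. We know of no earlier result that recovers the norm from the behaviour of rational functions. The difficulty is that a general norm is neither smooth nor polyhedral, and the faces of its dual ball are unknown.

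Let $R_{n,m}$ denote the ordinary rational functions of type $(n,m)$. We prove that an admissible norm gives every $R_{n,m}$ property S if and only if it is a weighted uniform norm. A single type already determines the norm, up to a coupling of the two endpoints. Namely, for $n\ge12$ and $m\ge n+19$, the set $R_{n,m}$ has property S in an admissible norm if and only if

$$\|f\|=\max\Big\{\sup_{0\le t\le1}\omega(t)|f(t)|,\ \sup_{(a,b)\in\Gamma}|af(0)+\sigma bf(1)|\Big\},\qquad \sigma=(-1)^{n+m},\tag{1}$$

for a bounded function $\omega\ge0$ and a bounded nonempty set $\Gamma\subset[0,\infty)^2$. In every other admissible norm these sets are not even suns.

Examples show that continuity of point evaluations cannot be dropped, and that (1) is not necessary when $n\ge m$. For the remaining types with $n<m$ we prove only the sufficiency of (1).

## 2. The Kolmogoroff Conditions

All functions and measures are real, and $\mathcal P_j$ denotes the polynomials of degree at most $j$. Put
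$$M=\{(P,Q)\in\mathcal P_n\times\mathcal P_m: Q>0\text{ on }[0,1]\},\qquad F(P,Q)=P/Q,\qquad R_{n,m}=F[M].$$
Then $F'(P,Q)(A,B)=(AQ-PB)/Q^2$.

**Definition.** A norm $\|\cdot\|$ on $C[0,1]$ is *admissible* if it is dominated by a multiple of $\|\cdot\|_\infty$ and $f\mapsto f(t)$ is continuous for each $t\in(0,1)$.

Until Section 7 we fix such a norm. The sets $\{t\in(0,1):|f(t)|\le s\|f\|\text{ for all }f\}$, $s\in\mathbb N$, are closed in $(0,1)$ and cover it. By Baire's theorem there is a closed interval $J$ of positive length such that $\max_J|f|\le\text{const}\cdot\|f\|$ for all $f$.

Let $K$ be the set of measures $\nu$ with $|\nu(f)|\le\|f\|$ for all $f$. It is convex, bounded in total variation, and weak* compact. Put
$$\Sigma_e=\{\nu\in K:\nu(e)=\|e\|\}.$$
The formula for the directional derivative of a norm gives the following.

(D) If $\nu(g)>0$ for all $\nu\in\Sigma_e$, and $g_\tau\to g$ uniformly as $\tau\to0+$, then $\|e-\tau g_\tau\|<\|e\|$ for small $\tau>0$.

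An element $v_0\in V=R_{n,m}$ satisfies the *Kolmogoroff criterion* for $w\in C[0,1]$ if $\min\{\nu(v-v_0):\nu\in\Sigma_{w-v_0}\}\le0$ for every $v\in V$. Equivalently,
$$\|w-v_0-\lambda(v-v_0)\|\ge\|w-v_0\|\qquad(v\in V,\ \lambda>0).\tag{2}$$

**Definition** (cf. [1, 2]).

(a) $V$ has *property S* if, whenever $v,v_0\in V$ and $v-v_0$ is positive on $\Sigma_{w-v_0}$, there is an $x_0\in M$ with $F(x_0)=v_0$ such that some function in the range of $F'(x_0)$ is positive on $\Sigma_{w-v_0}$.

(b) $V$ is an *$\alpha$-sun* if every best approximation satisfies the Kolmogoroff criterion.

(c) $V$ is a *$\beta$-sun* if each $w$ that has a best approximation has one satisfying the criterion.

Here a function $g$ is called positive on a set of measures if $\nu(g)>0$ for each member $\nu$. By (D), (a) implies (b), and clearly (b) implies (c). Existence of best approximations is not assumed, so every sun in the usual sense is a $\beta$-sun.

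**Lemma 1.** *Let $R_{n,m}$ be a $\beta$-sun. Let $(P,Q)\in M$ be coprime with $\deg Q=m$, and put $r=P/Q$. For every $e\in C[0,1]$ there is an $h\in\mathcal P_{n+m}/Q^2$ with $\|h\|\le2\|e\|$ and*
$$\|e-h-\lambda(v-r)\|\ge\|e-h\|\qquad(v\in R_{n,m},\ \lambda>0).$$

*Proof.* Suppose $(P_i,Q_i)\in M$ and $\|P_i/Q_i-r\|\to0$. Normalize by $\|Q_i\|_\infty=\|Q\|_\infty$. The convergence is uniform on $J$, so the $P_i$ are bounded. Every cluster point $(P^*,Q^*)$ satisfies $P^*Q=PQ^*$, and hence equals $(P,Q)$.

Thus the elements of $R_{n,m}$ near $r$ have the form $(P+A)/(Q+B)$, with $(A,B)\in\mathcal P_n\times\mathcal P_{m-1}$ near $0$. In particular, small closed balls about $r$ meet $R_{n,m}$ in compact sets. The derivative of this parametrization at $0$ is injective, with range $\mathcal P_{n+m}/Q^2$.

For small $\tau>0$ the function $r+\tau e$ therefore has a best approximation, and so it has one, $r_\tau$, satisfying (2). The functions $h_\tau=(r_\tau-r)/\tau$ have norm at most $2\|e\|$. Along a subsequence they converge to some $h\in\mathcal P_{n+m}/Q^2$. By (2),
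$$\|e-h_\tau-\lambda(v-r_\tau)\|\ge\|e-h_\tau\|.$$
Now let $\tau\to0$. ∎

## 3. Faces of the Dual Ball

For $\sigma=\pm1$, let $\mathcal E_\sigma$ consist of the measures $a\delta_t$ $(a\in\mathbb R,\ 0\le t\le1)$ and the measures $a\delta_0+b\delta_1$ with $\sigma ab\ge0$. The set $\mathcal E_\sigma\cap K$ is weak* compact. By the Krein–Milman theorem and Milman's converse, *the norm has the form (1) with a given $\sigma$ if and only if all extreme points of $K$ lie in $\mathcal E_\sigma$.*

We shall show that any other extreme point produces a face of small dimension containing a measure with many changes of sign. We use two known results.

- *Anderson–Klee* [9]. For a finite convex function on $\mathbb R^d$, the points where the subdifferential has dimension at least $j$ form a set of Hausdorff dimension at most $d-j$.
- *Choquet's lemma* (see [10]). The open slices containing an extreme point of a compact convex set form a neighborhood base at that point.

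**Lemma 2.** *Let $L\subset C[0,1]$ be a subspace of dimension $j$. The functions $f$ such that $\dim\Sigma_e\le j$ for all $e\in f+L$ are uniformly dense in $C[0,1]$.*

*Proof.* For $s\in\mathbb N$, let $Z_s$ be the set of $f$ with the following property. There are $b\in L$ with $\|b\|_\infty\le s$ and $\nu_0,\dots,\nu_{j+1}\in\Sigma_{f+b}$ such that the vectors $(\nu_i(1),\nu_i(t),\dots,\nu_i(t^s))$ span a $(j+1)$-simplex of volume at least $1/s$. By compactness $Z_s$ is uniformly closed. Every $f$ violating the assertion lies in some $Z_s$.

Given $f_0$, let $Y$ be the span of $f_0$, $L$ and $\mathcal P_s$. Let $Y_0$ be the set of points where the norm, restricted to $Y$, has a subdifferential of dimension at least $j+1$. Then $Z_s\cap Y\subset Y_0+L$. Since $Y_0$ has Hausdorff dimension at most $\dim Y-j-1$, its image in $Y/L$ is a null set. Hence $f_0$ is not an interior point of $Z_s$, and Baire's theorem completes the proof. ∎

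The next lemma is a weak* version of a theorem of Asplund [11].

**Lemma 3.** *Let $\dim L=j$, and let $\nu$ be an extreme point of $K\cap(\nu+L^\perp)$. Every weak* neighborhood $U$ of $\nu$ meets a face $\Sigma_e$ with $e\ne0$ and $\dim\Sigma_e\le j$.*

*Proof.* We may take $U$ open. Put $K_\theta=K\cap(\theta\nu+L^\perp)$. By Choquet's lemma there are $f$ and $\alpha<\nu(f)$ such that
$$\{\mu\in K_\theta:\mu(f)\ge\alpha\}\subset U$$
for $\theta=1$. By compactness this remains true for $\theta$ near $1$. Fix such a $\theta\in(0,1)$ with $\theta\nu(f)>\alpha$.

Choose $f_1$ as in Lemma 2, so close to $f$ that $\mu\in K$ and $\mu(f_1)\ge\theta\nu(f_1)$ imply $\mu(f)\ge\alpha$. Since $\theta<1$, the convex function $b\mapsto\|f_1+b\|-\theta\nu(b)$ attains its minimum on $L$, say at $b$. Put $e=f_1+b$. The condition for a minimum gives a $\mu\in\Sigma_e\cap K_\theta$, and
$$\mu(f_1)=\|e\|-\theta\nu(b)\ge\theta\nu(f_1).$$
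Thus $\mu\in U$. Finally $e\ne0$, because $\Sigma_0=K$ is infinite-dimensional. ∎

Let $U_k$ be the set of measures $\nu$ for which there are continuous $\phi_0,\dots,\phi_k\ge0$, each supported strictly to the left of the next, with $\nu(\phi_i)\nu(\phi_{i+1})<0$ for all $i$. This set is weak* open, is invariant under positive multiples, and does not contain $0$.

Let $W$ be a finite-dimensional space of measures. Fix a finite positive measure $\rho$ dominating $W$, and choose densities $\dot\mu=d\mu/d\rho$ depending linearly on $\mu\in W$. Write $\Delta_y=[x-y,x+y]$. We call $x$ a *density point* of $W$ if
$$\liminf_{y\to0}\frac{\rho(\Delta_y)}y>0,\qquad \lim_{y\to0}\frac1{\rho(\Delta_y)}\int_{\Delta_y}|\dot\mu-\dot\mu(x)|\,d\rho=0\quad(\mu\in W).\tag{3}$$
By the differentiation theorem for measures [12, Chap. 2], $\rho$-almost every point is a density point.

A nonnegative decreasing function of $|t-x|$ is a superposition of indicators of intervals centered at $x$. Hence the limit in (3) also holds for averages against narrow tent functions centered at $x$. It follows that $\mu\in W$ belongs to $U_k$ if and only if $\dot\mu$ alternates strictly in sign at some $k+1$ density points.

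**Lemma 4.** *Let $k\ge2$ and $\sigma=(-1)^{k-1}$. Suppose that $K$ has an extreme point outside $\mathcal E_\sigma$. Then there are $e\ne0$ and $\nu\in\Sigma_e$ such that $W=\operatorname{span}\Sigma_e$ has dimension at most $k$ and has density points $t_0<\dots<t_k$ with these properties:*

(a) $\dot\nu(t_i)\dot\nu(t_{i+1})<0$ *for $0\le i<k$;*

(b) *if $\mu\in W$ and $\dot\mu(t_i)=0$ for all $i$, then $\mu=0$.*

*Proof.* Let $\mu_0$ be the given extreme point. Choose $a<b$ in its support, with one of them in $(0,1)$ if possible. Take $\phi_a,\phi_b\ge0$, supported in small disjoint intervals about $a$ and $b$, on which $\mu_0$ takes nonzero values.

We can insert $k-1$ further points $s_i\in(0,1)$ outside these intervals, none an atom of $\mu_0$, and give them signs $\epsilon_i$ so that all $k+1$ signs alternate. If $\mu_0(\phi_a)\mu_0(\phi_b)$ has sign $(-1)^k$, put all the $s_i$ between $a$ and $b$. Otherwise $\{a,b\}\ne\{0,1\}$, because $\mu_0\notin\mathcal E_\sigma$, and we put $k-2$ of them between and one outside.

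Choose a slice $\{\mu\in K:\mu(f)>\alpha\}$ containing $\mu_0$ on which $\mu(\phi_a)$ and $\mu(\phi_b)$ keep their signs. By admissibility, $\gamma\sum\epsilon_i\delta_{s_i}\in K$ for some $\gamma>0$. For small $\tau>0$ the measure
$$\mu_1=(1-\tau)\mu_0+\tau\gamma\sum\epsilon_i\delta_{s_i}$$
lies in the slice. Take narrow tent functions $b_i$ at $s_i$ with $\epsilon_i\mu_1(b_i)>0$, and let $L$ be their span. The maximum of $\mu(f)$ on $K\cap(\mu_1+L^\perp)$ is attained at an extreme point of that set. This point lies in the slice, and therefore in $U_k$. By Lemma 3, $U_k$ meets a face $\Sigma_e$ of dimension at most $k-1$.

Among all faces $\Sigma_e$ that meet $U_k$, choose one of least dimension $j$. Then $\dim W=j+1\le k$. Take $\nu\in\Sigma_e\cap U_k$ and density points satisfying (a).

No relative boundary point $\nu_1$ of $\Sigma_e$ lies in $U_k$. Indeed, the smallest face of $K$ containing $\nu_1$ has dimension $j_1<j$. If $L$ has dimension $j_1$ and separates the points of that face, then $\nu_1$ is extreme in $K\cap(\nu_1+L^\perp)$. If $\nu_1$ were in $U_k$, Lemma 3 would contradict the choice of $j$.

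Now suppose that $\mu\ne0$ violates (b). Then the whole line $\nu+\mathbb R\mu$ lies in $U_k$. The closed cone generated by $\Sigma_e$ contains no line, so this line meets the boundary of the cone in $W$. The point of intersection is not $0$. It is therefore a positive multiple of a relative boundary point of $\Sigma_e$, which is impossible. ∎

## 4. Concentrated Denominators

Given polynomials $Q$ and $B$, we write $B_G$ for the remainder of $BG$ on division by $Q$. It is linear in $G$ and depends only on the class of $B$ modulo $Q$.

**Lemma 5.** *Let $W$, $\nu$ and $t_0,\dots,t_k$ be as in Lemma 4, and let $p\ge2k+2$. Put $Q_*=(1+t)^{p-2k-2}$. There are a monic polynomial $\Pi$ of degree $2k+2$ without real zeros, and a polynomial $B$ divisible by $Q_*$ and coprime to $\Pi$, such that for $Q=Q_*\Pi$:*

(i) *the elements of $W$ annihilating $\mathcal P_{k-1}/Q^2$ are exactly the multiples of $\nu$;*

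(ii) $\nu(GB_G/Q^3)>0$ *for every nonzero $G\in\mathcal P_{k-1}$.*

*Proof.* Put
$$q_i=(t-t_i)^2+y_i^2,\qquad I_{s,i}=\int q_i^{-s}\,d\rho\quad(s=2,3),$$
and let $y_i\to0$. By (3), $I_{s,i}\to\infty$. Writing $q_i^{-s}$ as a superposition of indicators of intervals, we also obtain from (3)
$$I_{s,i}^{-1}\int q_i^{-s}\,|\dot\mu-\dot\mu(t_i)|\,d\rho\to0\qquad(\mu\in W).$$
Thus the measures $q_i^{-s}\mu/I_{s,i}$ have bounded variation, their variation outside any neighborhood of $t_i$ tends to $0$, and they converge weak* to $\dot\mu(t_i)\delta_{t_i}$. Since $q_i^{-2}\rho/I_{2,i}$ concentrates at $t_i$, we also have $I_{2,i}/I_{3,i}\to0$.

For $a\in(0,\infty)^{k+1}$ and large $N$, define $y_i$ by $I_{2,i}=Na_i$. It depends continuously on $a$. Put $\Pi=q_0\cdots q_k$ and
$$\gamma_i=Q_*(t_i)^{-2}\prod_{j\ne i}(t_i-t_j)^{-4}.$$
Split $[0,1]$ into $k+1$ intervals, the $i$th being a relative neighborhood of $t_i$. Treating each interval separately, we find that for continuous $g$ and $\mu\in W$,
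$$N^{-1}\mu(g/Q^2)\to\sum_i a_i\gamma_i\dot\mu(t_i)g(t_i)\qquad(N\to\infty),\tag{4}$$
locally uniformly in $a$. The measures $N^{-1}\mu/Q^2$ have bounded variation.

Take $\mu=\nu$ and $g=1,t,\dots,t^{k-1}$. The right sides of (4) form a linear map of $a$ onto $\mathbb R^k$. Its kernel is spanned by the vector $a^*$ for which the numbers $a_i^*\gamma_i\dot\nu(t_i)$ are the coefficients of the divided difference at $t_0,\dots,t_k$. By (a), we may change the sign of $a^*$ if necessary so that all its entries are positive. Apply Brouwer's theorem on a hyperplane through $a^*$ transversal to the kernel. For large $N$ we obtain $a=a(N)\to a^*$ such that $\nu$ annihilates $\mathcal P_{k-1}/Q^2$. We keep this choice of $a$.

The limiting bilinear form (4) on $W\times\mathcal P_{k-1}$ has left kernel $\mathbb R\nu$. Indeed, for $\mu$ in that kernel the vector $(\dot\mu(t_i))$ is proportional to $(\dot\nu(t_i))$, and (b) applies. Rank is lower semicontinuous, so (i) holds for large $N$.

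Define $B$ by
$$\frac BQ=\sum_i\frac{\beta_i}{q_i},\qquad \beta_i=\frac{N\operatorname{sgn}\dot\nu(t_i)}{I_{3,i}}.$$
Then $B$ has the stated divisibility properties, and $\beta_i\to0$. Moreover $B_G/Q=\sum\beta_iG_i/q_i$, where $G_i$ is the remainder of $G$ modulo $q_i$. This remainder converges to the linear Taylor polynomial of $G$ at $t_i$.

Consider $N^{-1}\beta_i\,\nu(GG_i/(q_iQ^2))$. The interval about $t_i$ contributes $\gamma_i|\dot\nu(t_i)|G(t_i)^2$ in the limit. The other intervals contribute $O(\beta_i)$. Hence
$$N^{-1}\nu(GB_G/Q^3)\to\sum_i\gamma_i|\dot\nu(t_i)|\,G(t_i)^2.$$
The limit is a positive definite form on $\mathcal P_{k-1}$, so (ii) holds for large $N$. ∎

## 5. Elimination of Poles

The measure $\nu$ annihilates a space of dimension $k$, whereas the tangent spaces in Lemma 1 have dimension $n+m+1$. We dispose of the surplus by placing pairs of poles close to the interval. Each pair carries four parameters. These act almost linearly, and in the limit $\nu$ does not detect them.

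**Lemma 6.** *Let $R_{n,m}$ be a $\beta$-sun, and let $k,l,p$ be positive integers with*
$$n+m+1=k+4l,\qquad m=p+2l,\qquad k\le p.$$
*Let $Q$ have degree $p$ and be positive on $[0,1]$, and let $\nu\in\Sigma_e$ annihilate $\mathcal P_{k-1}/Q^2$. Let $c_1,\dots,c_l$ be distinct interior points of $J$ that are not atoms of $\nu$, and put $D=\prod(t-c_j)^2$. Suppose that $P\in\mathcal P_n$ is coprime to $QD$ and that $BP\equiv D\pmod Q$. Put*
$$d(G)=\frac{G}{Q(Q-B_G)}.$$
*Then there is a $G_0\in\mathcal P_{k-1}$ such that*
$$\|e-G_0/Q^2-\lambda d(G)\|\ge\|e\|\tag{5}$$
*for all $\lambda>0$ and all $G$ in a neighborhood of $0$ in $\mathcal P_{k-1}$.*

*Proof.* Note that $2p-k=m-n-1$. The *moments* of a proper rational function are the coefficients of $t^{-1},t^{-2},\dots$ in its expansion at infinity.

Put $z_j=c_j+i\varepsilon$, $D_\varepsilon=\prod((t-c_j)^2+\varepsilon^2)$ and $r_\varepsilon=P/(QD_\varepsilon)$. For small $\varepsilon>0$ this fraction is irreducible, and
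$$r_\varepsilon=\frac{A_\varepsilon}Q+s_\varepsilon,\qquad s_\varepsilon=\operatorname{Re}\sum_j\frac{\kappa_j}{t-z_j},\qquad\deg A_\varepsilon<p.$$
Since $P(c_j)\ne0$, each $|\kappa_j|$ is of exact order $1/\varepsilon$. Also $A_\varepsilon\to A$, where $AD\equiv P$ and therefore $AB\equiv1\pmod Q$.

For $a,b\in\mathbb C^l$ define
$$\ell_\varepsilon(a,b)=\operatorname{Re}\sum_j\left(\frac{\varepsilon a_j}{t-z_j}+\frac{\varepsilon^2b_j}{(t-z_j)^2}\right).$$
If $a$ and $b$ stay bounded as $\varepsilon\to0$, these functions are uniformly bounded on $\mathbb R$ and tend to $0$ at each $t\notin\{c_1,\dots,c_l\}$. Each of their moments is $O(\varepsilon)$.

*The tangent vector.* Apply Lemma 1 to $r_\varepsilon$ and $e$. By partial fractions, the resulting function is
$$h_\varepsilon=G_\varepsilon/Q^2+\ell_\varepsilon(a^\varepsilon,b^\varepsilon),\qquad G_\varepsilon\in\mathcal P_{2p-1}.$$
The $h_\varepsilon$ are uniformly bounded on $J$. We claim that the triples $(G_\varepsilon,a^\varepsilon,b^\varepsilon)$ are bounded.

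Otherwise, divide each triple by its length and pass to a nonzero limit $(G,a,b)$. The corresponding functions tend to $0$ uniformly on $J$. Evaluation away from the $c_j$ gives $G=0$. Evaluation at $t=c_j+\varepsilon x$ then gives
$$\operatorname{Re}\big(a_j(x-i)^{-1}+b_j(x-i)^{-2}\big)=0\qquad(x\in\mathbb R),$$
so $a_j=b_j=0$. This contradiction proves the claim.

Pass to a subsequence with $G_\varepsilon\to G_0$. The first $m-n-1$ moments of $h_\varepsilon$ vanish, hence so do those of $G_0/Q^2$. This means $G_0\in\mathcal P_{k-1}$. Since no $c_j$ is an atom of $\nu$, dominated convergence gives
$$\|e-h_\varepsilon\|\ge\nu(e-h_\varepsilon)\to\nu(e-G_0/Q^2)=\|e\|.\tag{6}$$

*The competitors.* Fix $\lambda>0$ and a small $G\in\mathcal P_{k-1}$. Put
$$(a,b)=-(a^\varepsilon,b^\varepsilon)/\lambda,\qquad \zeta_j=\varepsilon^2b_j/\kappa_j=O(\varepsilon^3),\qquad \tilde s_\varepsilon=\operatorname{Re}\sum_j\frac{\kappa_j+\varepsilon a_j}{t-z_j-\zeta_j}.$$
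Then
$$\tilde s_\varepsilon-s_\varepsilon=\operatorname{Re}\sum_j\left(\frac{\varepsilon a_j}{t-z_j-\zeta_j}+\frac{\varepsilon^2b_j}{(t-z_j)(t-z_j-\zeta_j)}\right).$$
This function equals $\ell_\varepsilon(a,b)+O(\varepsilon^2)$ uniformly on $\mathbb R$, and each of its moments is $O(\varepsilon)$.

Since $Q$ divides $G-AB_G$, the function
$$u=\frac AQ+d(G)=\frac{A+(G-AB_G)/Q}{Q-B_G}$$
is a proper fraction. For small $G$ it is irreducible, with a denominator of degree $p$ that is positive on $[0,1]$. As $d(G)=O(t^{n-m})$ at infinity, $u$ has the same first $m-n-1$ moments as $A/Q$. Because $r_\varepsilon=O(t^{n-m})$, the first $m-n-1$ moments of $u+\tilde s_\varepsilon$ tend to $0$.

The first $2p$ moments are local coordinates on the irreducible proper fractions with denominator of degree $p$. Indeed, a tangent vector is a proper fraction with denominator of degree $2p$, and it vanishes if those moments vanish. Hence there are such fractions $u_\varepsilon$, with coefficients converging to those of $u$, for which the first $m-n-1$ moments of $v_\varepsilon=u_\varepsilon+\tilde s_\varepsilon$ are zero.

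The function $v_\varepsilon$ is $O(t^{n-m})$ at infinity and has a denominator of degree $m$ without zeros in $[0,1]$. So $v_\varepsilon\in R_{n,m}$. By construction,
$$e-h_\varepsilon-\lambda(v_\varepsilon-r_\varepsilon)\to e-G_0/Q^2-\lambda d(G)$$
uniformly on $[0,1]$. The inequality of Lemma 1, together with (6), now yields (5). ∎

## 6. Characterization of the Norms

We first treat sufficiency, which holds for all types. For weighted uniform norms the argument reduces to the classical one in [1, Sect. 7]. The endpoint term requires a count of zeros.

**Theorem 7.** *Let $n,m\ge0$. If an admissible norm has the form (1) with $\sigma=(-1)^{n+m}$, then $R_{n,m}$ has property S.*

*Proof.* Let $v_0=P_0/Q_0$ be in lowest terms, with $Q_0=1$ if $v_0=0$. Let $v=P_1/Q_1$, and suppose that
$$d=v-v_0=\frac G{Q_0Q_1},\qquad G=P_1Q_0-P_0Q_1,$$
is positive on $\Sigma_{w-v_0}$. The extreme points of this face lie in $\mathcal E_\sigma$.

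It suffices to find, in the range of some $F'(x_0)$ with $F(x_0)=v_0$, a function $\psi d$ with $\psi$ positive and continuous, such that
$$\psi(0)=\psi(1)\quad\text{or}\quad\sigma d(0)d(1)\ge0.$$
In either case $\mu(\psi d)$ and $\mu(d)$ have the same sign for every $\mu\in\mathcal E_\sigma$. Then $\psi d$ is positive on the extreme points of the face, and hence on the whole face.

Suppose first that $\deg P_0<n$ and $\deg Q_0<m$. Choose $D\in\mathcal P_1$, positive on $[0,1]$, so that $\psi=Q_1/(Q_0D)$ equals $1$ at both endpoints. For $x_0=(P_0D,Q_0D)$ we have $F'(x_0)(P_1,Q_1)=\psi d$.

In the remaining case, the range of $F'(P_0,Q_0)$ is $\mathcal P_{n+m}/Q_0^2$. If $\sigma d(0)d(1)\ge0$, take $G/Q_0^2$. If $\sigma d(0)d(1)<0$, the number of zeros of $G$ in $(0,1)$, counted with multiplicity, has parity opposite to that of $n+m$. Hence $G=G_1G_2$ with $\deg G_1\le n+m-1$ and $G_2>0$ on $[0,1]$. Take $G_1D/Q_0^2$, with $D\in\mathcal P_1$ positive and chosen so that this function agrees with $d$ at both endpoints. ∎

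**Theorem 8.** *Let $n\ge12$ and $m\ge n+19$. For an admissible norm on $C[0,1]$ the following are equivalent:*

(a) *$R_{n,m}$ has property S;*

(b) *$R_{n,m}$ is an $\alpha$-sun;*

(c) *$R_{n,m}$ is a $\beta$-sun;*

(d) *the norm has the form (1) with $\sigma=(-1)^{n+m}$.*

*Proof.* It remains to show that (c) implies (d). Choose $k\in\{2,3,4,5\}$ with $k\equiv n+m+1\pmod4$, and put
$$l=\frac{n+m+1-k}4,\qquad p=m-2l=\frac{m-n-1+k}2.$$
Then $n\ge2k+2$ and $p\ge2k+2$. (When $k=5$, the difference $m-n$ is even and hence at least $20$.) Also $\sigma=(-1)^{k-1}$.

Suppose that (c) holds and (d) fails. Take $e,\nu,W$ from Lemma 4, and $Q=Q_*\Pi$ and $B$ from Lemma 5. Choose $c_1,\dots,c_l$ and $D$ as in Lemma 6.

We next construct the numerator. Let $P_1$ have degree less than $2k+2$ and satisfy $BP_1\equiv D\pmod\Pi$. For large real $\xi$, the polynomial $P=P_1+\xi\Pi\in\mathcal P_n$ is coprime to $QD$. The residue class $DP^{-1}$ equals $B$ modulo $\Pi$. Modulo $Q_*$ it tends to $0$ as $\xi\to\infty$, and $B\equiv0\pmod{Q_*}$. Hence it tends to $B$ modulo $Q$. Positive definiteness is an open condition, so for large $\xi$ we may replace $B$ by this class and retain Lemma 5(ii). Lemma 6 now gives a $G_0$ satisfying (5).

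If $G_0\ne0$, put $G_1=-G_0$. If $G_0=0$, choose a nonzero $G_1\in\mathcal P_{k-1}$ such that $W$ annihilates $G_1/Q^2$. This is possible because, by Lemma 5(i), the pairing of $W$ with $\mathcal P_{k-1}/Q^2$ has rank $\dim W-1<k$.

In both cases put $f=G_1B_{G_1}/Q^3$, so that $\nu(f)>0$. The linear functional
$$\mu\mapsto\mu\big(\nu(f)\,e/\|e\|-f\big)$$
on $W$ vanishes at $\nu$. By Lemma 5(i), it has the form $\mu\mapsto\mu(G_2/Q^2)$ for some $G_2\in\mathcal P_{k-1}$. Therefore $g=f+G_2/Q^2$ satisfies
$$\mu(g)=\nu(f)>0\qquad(\mu\in\Sigma_e).$$
Expanding the definition of $d$, we obtain, uniformly on $[0,1]$,
$$d_\tau:=d(\tau G_1+\tau^2G_2)=\tau\,G_1/Q^2+\tau^2g+O(\tau^3).$$

If $G_0\ne0$, then
$$e-G_0/Q^2-d_\tau/\tau=e-\tau g+O(\tau^2),$$
which by (D) has norm less than $\|e\|$ for small $\tau>0$. If $G_0=0$, then $d_\tau$ is positive on $\Sigma_e$ for some small $\tau>0$, and (D) gives $\|e-\lambda d_\tau\|<\|e\|$ for small $\lambda>0$. Both conclusions contradict (5). ∎

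**Corollary 9.** *For an admissible norm on $C[0,1]$ the following are equivalent:*

(a) *every $R_{n,m}$ has property S;*

(b) *$R_{12,31}$ and $R_{12,32}$ are $\beta$-suns;*

(c) *$\|f\|=\sup_t\omega(t)|f(t)|$ for some bounded $\omega\ge0$.*

*Proof.* By Theorem 8, (b) places every extreme point of $K$ in $\mathcal E_1\cap\mathcal E_{-1}$. This set consists of multiples of point evaluations, so (c) follows with $\omega(t)=\max\{a:a\delta_t\in K\}$. Theorem 7 shows that (c) implies (a), and (a) implies (b). ∎

## 7. Examples

**Example 1.** *The endpoint term.* Let
$$\|f\|=\max\{\|f\|_\infty,\ |f(0)+f(1)|\}.$$
This norm does not depend on $|f|$ alone, so it is not a weighted uniform norm. By Theorem 7, every $R_{n,m}$ with $n+m$ even has property S; this includes all diagonal types. By Theorem 8, no $R_{n,m}$ with $n+m$ odd, $n\ge12$ and $m\ge n+19$ is a $\beta$-sun. Replacing the sum by a difference interchanges the parities. Thus no collection of types of a single parity can replace the pair in Corollary 9(b).

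**Example 2.** *Types with $n\ge m$.* The norm
$$\|f\|=\max f-\min f+\Big|\int_0^1f\Big|$$
is equivalent to the uniform norm. It is not of the form (1), as one sees by adding two positive bumps of equal height with disjoint supports in $(0,1)$.

For $n\ge m$ the set $R_{n,m}$ is invariant under addition of constants. Hence $v_0$ is a best approximation to $w$ exactly when $\int(w-v_0)=0$ and $v_0+c$ is a best uniform approximation to $w$ for some constant $c$. Since $R_{n,m}$ is an $\alpha$-sun in the uniform norm, both conditions persist when $w$ is replaced by $v_0+\lambda(w-v_0)$, $\lambda>0$. By (2), $R_{n,m}$ is an $\alpha$-sun in the new norm. So Theorem 8 fails for every type with $n\ge m$.

**Example 3.** *Discontinuous evaluations.* Put $If(x)=\int_0^xf$ and $\|f\|=\|If\|_\infty$. Related integral measures of error with an alternation theory appear in [13]. This norm is not admissible and is not a weighted uniform norm. Nevertheless every $R_{n,m}$ has property S.

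To see this, let $v_0=P_0/Q_0$ be in lowest terms. The range of $F'(P_0,Q_0)$ is $\mathcal P_N/Q_0^2$, where $N=\max(n+\deg Q_0,\ m+\deg P_0)$. Every difference $v-v_0$ has a numerator in $\mathcal P_N$. By Rolle's theorem, $I[\mathcal P_N/Q_0^2]$ is a Haar space of dimension $N+1$ on $(0,1]$, and $I(v-v_0)$ has at most $N$ zeros there if $v\ne v_0$.

Suppose $v-v_0$ is positive on $\Sigma_e$. Then $I(v-v_0)$ has the sign of $Ie$ on the compact set where $|Ie|=\|e\|$. These signs therefore change at most $N$ times, and some element of the Haar space reproduces them. This is property S.
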